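# High-dimensional whitening by windowing for arbitrary local inference in time series regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous inference on $N$ dependent time series of length $T$, each analysed through the observations whose covariate falls in a window of probability at most $b$. Chen, Keilbar, Su and Wang showed that the maximum of studentized local linear jump estimators behaves as if the series were independent. We prove that this whitening holds for arbitrary measurable tests. Under bounds on the predictive densities of single series and of pairs, and a short-memory condition, the set of rejected series is within $O(b\log(NT))$ in total variation of its law under full independence, at any fixed familywise level. This order is optimal for $N\ge T$. Some condition on the outcomes is necessary: with Gaussian factor errors of correlation $\rho$, whitening of all tests has a sharp transition at $Nb=T^{(1-\rho)/\rho}$. As applications, we obtain permutation tests for jumps and simultaneous confidence sets for thresholds that are asymptotically exact for $\log N=o(\sqrt T)$.

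## 1. Introduction

Large panels of time series are now routinely screened for breaks and thresholds (see, e.g., Cho and Fryzlewicz, 2015; Chen, Wang and Wu, 2022). Calibration is difficult because the data are dependent over time and across series, and the series may far outnumber the dates.

Chen, Keilbar, Su and Wang (2023), henceforth CKSW, consider jumps at a covariate threshold. In reduced form, their model is
$$
Y_{jt}=f_j(X_{jt})+\gamma_j\mathbf 1_{\{X_{jt}\ge c_{0j}\}}+e_{jt},\qquad j\in[N],\ t\in[T].\tag{1}
$$
They estimate $\gamma_j$ by local linear regression with bandwidth $b$. The maximum of the studentized estimators turns out to be close to a maximum of independent Gaussian variables, even under strong factor dependence. This is a cross-sectional form of the *whitening by windowing* principle of Hart (1996). Their error bound contains the terms $\{\log^7(NT)/(Tb)\}^{1/6}$, $(Tb^5\log N)^{1/2}$ and $(b\log^2N)^{1/3}$.

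The argument combines a covariance calculation with a Gaussian approximation, so it applies to asymptotically linear statistics. Much of threshold inference is of another kind. Threshold estimators have non-Gaussian limits that change with the size of the jump (Chan, 1993; Hansen, 2000). Scans over all scales, permutation $p$-values and procedures tuned on the data need not have a usable expansion at all. We ask whether whitening holds for every procedure that uses only the window, and for how many series at once.

We make two main contributions. First, Theorem 3.1 gives a positive answer. Apply any measurable test to the unordered observations in each window. Let $V$ be the vector of decisions, and let $V^*$ be the same vector when all $NT$ observations are independent. Under bounded dependence, as defined in Section 3.1,
$$
d_{TV}(V,V^*)\le C(1+\lambda)^2\,b\log(NT),
$$
where $\lambda$ is the expected number of rejections under independence. No smoothness, moment or undersmoothing condition is involved. The conclusion concerns all $N$ series jointly, although the assumptions concern at most two at a time. Thus any calibration that is valid for independent data carries over to the dependent panel. Theorem 3.4 uses this to obtain simultaneous confidence sets for thresholds, whatever the jump sizes.

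Second, we locate the limits of the principle. Theorem 3.2 shows that the worst-case error has exact order $\min\{1,b\log N\}$ when $N\ge T$. Theorem 3.3 treats Gaussian factor errors, whose density ratios are unbounded. There, all tests are whitened below an explicit power of $T$, and some test is not whitened above it.

Three lines of earlier work are close to ours. The first concerns whitening within one sample. Robinson (1983) treats kernel estimators, and Neumann (1998) couples density estimators with their independent counterparts. De Bernardini, Gallesco and Popov (2018) bound the total variation distance between the unordered sample of a nearly independent Markov chain and an i.i.d. sample, uniformly in its length. Lunde (2027) proves a total variation approximation for a small subsample of network data. These bounds give absolute errors for one sample. Simultaneous inference needs errors that are small relative to $1/N$, for $N$ samples that together may cover every date many times.

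The second line concerns extremes of many statistics. It includes the comparison inequality of Berman (1964), high-dimensional Gaussian approximation (Chernozhukov, Chetverikov and Kato, 2017; Zhang and Wu, 2017), and the independence approximations of Clarke and Hall (2009) and Hall and Wang (2010). These rely on the form of the statistic. The Chen–Stein method (Arratia, Goldstein and Gordon, 1989) allows general events, but it takes as an input that each event is nearly independent of most of the others jointly. Under a common factor, that is what has to be proved.

The third line supplies our tools. We use Lindeberg's replacement scheme with the corrector of Gordin (1969). Lemma A.2 is a Poisson analogue of the level-one and level-two inequalities for Boolean functions (Talagrand, 1996), and its use of entropy follows the idea of Impagliazzo, Moore and Russell (2014). On large alphabets, the $L^2$ forms of those inequalities require restrictions on the function (Keller, Lifshitz and Marcus, 2023). We use $L^1$ forms, which hold for all tests.

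Section 2 gives the setup and the procedures, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials.

*Notation.* We write $[N]=\{1,\dots,N\}$, $x_+=\max(x,0)$, $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$ and $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. The total variation distance between the laws of two random elements is $d_{TV}$. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

## 2. Model Setup and Test Procedure

### 2.1. Model Setup

Let $N,T\ge2$, and let $(X_{jt},Y_{jt})$ be random vectors adapted to a filtration $(\mathcal F_t)$. Model (1) is the leading example. Fix a window $W_j$ for each covariate and put $E_j=\{(x,y):x\in W_j\}$. Set $Z_{jt}=(X_{jt},Y_{jt})$ if $X_{jt}\in W_j$, and $Z_{jt}=\partial$ otherwise. With the convention $\delta_\partial=0$, define
$$
\Pi_{jt}=\sum_{s=1}^t\delta_{Z_{js}},\qquad \Pi_j=\Pi_{jT}.
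$$
The *local sample* $\Pi_j$ lists the observations in the window without their dates.

Let $\mu_j$ be a measure on $E_j$ of mass at most one. For a stationary series, it is the law of $(X_{jt},Y_{jt})$ restricted to $E_j$. In the *independent panel*, the variables $Z^*_{jt}$ are independent over both $j$ and $t$, with law $\mu_j$ on $E_j$ and the remaining mass at $\partial$. Starred quantities are computed from this panel.

### 2.2. Local Procedures

A *local procedure* returns for each series a report $V_j\in\{0,1,\dots,m\}$. The report is any measurable function of $\Pi_j$ and of an auxiliary random variable. The auxiliary variables are independent of each other and of the data. The value $0$ means that the series is not flagged. Put
$$
V=(V_1,\dots,V_N),\qquad \lambda=\sum_{j=1}^N\mathbb P(V_j^*\ne0),\qquad L=\log(NTm).
$$
Tests correspond to $m=1$. If their familywise rejection probability in the independent panel is at most $\alpha$, then $\lambda\le-\log(1-\alpha)$. A larger $m$ lets a flagged series also report a rounded $p$-value or threshold estimate.

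**Remark 1.** The feasible known-threshold test of CKSW with deterministic bandwidths is local, with windows of twice the bandwidth. So is any test whose tuning parameters are chosen from the local sample. Disjoint windows of one series may be counted as different series, which covers searches over many locations.

### 2.3. Test Procedure

The following algorithm ignores both kinds of dependence. Local permutation tests for independent data are studied by Canay and Kamat (2018), and inverting conditional tests to locate a change goes back at least to Worsley (1986).

**Algorithm 1** (Jump test and threshold confidence sets). Let $X_{jt}$ be scalar and $\alpha_N=1-(1-\alpha)^{1/N}$.

1. For each $j$, choose any statistic of $\Pi_j$. Compute its permutation $p$-value $\hat p_j$ by permuting the outcomes within the window, with uniform randomization at ties.
2. Declare a jump if $\min_j\hat p_j\le\alpha_N$.
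3. For each $c\in W_j$, compute $\hat p_j(c)$ in the same way, but permute the outcomes separately on $\{x<c\}$ and $\{x\ge c\}$. The statistic may depend on $c$.
4. Return $\hat{\mathcal C}_j=\{c\in W_j:\hat p_j(c)>\alpha_N\}$.

Only $c=c_{0j}$ matters for coverage, so the window in step 3 may also be centred at the candidate $c$.

## 3. Main Theorems

### 3.1. Assumptions

**Assumption 1** (Window size). $\max_j\mu_j(E_j)\le b$ and $L/T\le b\le1$.

Since $b$ is only an upper bound, the windows themselves may be arbitrarily small.

**Assumption 2** (Predictive densities). Given $\mathcal F_{t-1}$, the law of $Z_{jt}$ on $E_j$ has a density $h_{jt}$ with respect to $\mu_j$. For $i\ne j$, the conditional law of $(Z_{it},Z_{jt})$ on $E_i\times E_j$ has a density $h_{ijt}$ with respect to $\mu_i\otimes\mu_j$.

We use jointly measurable versions throughout. Memory is measured by
$$
H^\tau_{jt}(z)=\sum_{s=t+1}^{\tau}\{\mathbb E_th_{js}(z)-1\},\qquad 0\le t\le\tau\le T.
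$$
The panel has *dependence bounded by* $\kappa\ge1$ if
$$
h_{jt}\le\kappa,\qquad h_{ijt}\le\kappa^2,\qquad |H^\tau_{jt}|\le\kappa.\tag{2}
$$
The constant $\kappa$ need not be near one, so strong factors are allowed. To cover unbounded cases, define the excess
$$
\epsilon(\kappa)=\max_{i\ne j,\ \tau\le T}\sum_{t=1}^\tau\mathbb E\Big[\int(h_{jt}-\kappa)_+d\mu_j+\iint(h_{ijt}-\kappa^2)_+d\mu_id\mu_j+\int(|H^\tau_{j,t-1}|-\kappa)_+d\mu_j\Big]
$$
and the rate
$$
\mathcal R=\inf_{\kappa\ge1}\big\{\kappa^2bL+(Nm)^2\epsilon(\kappa)\big\}.
$$
Under (2), $\mathcal R\le\kappa^2bL$.

Suppose that the outcomes take finitely many values, whose probabilities given the covariate are bounded below. Then the first two bounds in (2) follow from the covariate density bounds of CKSW, however dependent the errors are. The next result covers continuous outcomes, using the dependence measure of Wu (2005).

**Proposition 1** (Regression models). *Let $\mathcal F_t=\sigma(\iota_t,\iota_{t-1},\dots)$ for i.i.d. innovations, and let $Y_{jt}=M_{jt}(X_{jt})+u_{jt}$. Suppose that $M_{jt}(x)$ and the conditional density $g_{jt}(x)$ of $X_{jt}$ given $\mathcal F_{t-1}$ are time-invariant functions of $x$ and $(\iota_{t-1},\iota_{t-2},\dots)$. Let Assumption 1 hold, and suppose that for some $K\ge1$:*

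*(i) On the windows, $\mathbb Eg_{jt}(x)\ge1/K$, and the conditional densities of $X_{jt}$ and of $(X_{it},X_{jt})$, $i\ne j$, are at most $K$.*

*(ii) The variables $u_{1t},\dots,u_{Nt}$ are i.i.d. and independent of $(\mathcal F_{t-1},X_{1t},\dots,X_{Nt})$. Their density satisfies $|\psi'|\le K\psi$ and $\psi(y-w)\le K(1+|w|)^K\psi(y)$ for all $y,w$.*

*Let a superscript $(k)$ indicate that $\iota_{t-1-k}$ is replaced by an independent copy. With $p=4KL$, put*
$$
\Gamma=1+\sup_{j,\,x\in W_j}\Big[\|M_{jt}(x)\|_p+\sum_{k\ge0}(k+1)\big\{\|g_{jt}(x)-g^{(k)}_{jt}(x)\|_p+\|M_{jt}(x)-M^{(k)}_{jt}(x)\|_p\big\}\Big].
$$
*Then Assumption 2 holds and $\mathcal R\le C\,\Gamma^CbL$, where $C$ depends only on $K$.*

The structural model of CKSW has the form $M_{jt}(X_{jt})$ once its exogenous innovations are indexed one period early. Its errors may even be identical across series. Student noise of any fixed scale satisfies (ii). Such noise may be present in the data, or the analyst may add it without changing the jumps. If the lag sums converge, $\Gamma$ is bounded for bounded variables and grows like $L$ for sub-exponential ones.

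Our assumptions and those of CKSW are not nested. They allow longer memory and require no density for the outcomes. Theorem 3.3 shows that a result for all tests must restrict the outcomes.

### 3.2. Whitening Results

**Theorem 3.1** (Whitening of all local procedures). *Under Assumptions 1 and 2, every local procedure satisfies*
$$
d_{TV}(V,V^*)\le C(1+\lambda)^2\,\mathcal R.
$$
*In particular, under (2) the bound is $C(1+\lambda)^2\kappa^2\,b\log(NTm)$.*

Equivalently, the two panels can be coupled so that, outside an event of this probability, the same series are flagged and make the same reports.

**Corollary 1** (Maxima). *Let Assumptions 1 and 2 hold with $m=1$, and let $\mathcal R\le1$. For any real statistics $S_j=S_j(\Pi_j)$,*
$$
\sup_{u\in\mathbb R}\Big|\mathbb P\big(\max_jS_j\le u\big)-\prod_{j=1}^N\mathbb P(S_j^*\le u)\Big|\le C\mathcal R\log^2(e/\mathcal R).
$$

For the statistics of CKSW, the remaining questions of bias, skewness and variance estimation therefore concern a single i.i.d. sample.

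### 3.3. The Limits of Whitening

**Theorem 3.2** (Optimality). *Let $m=1$, $N\ge T$ and $L/T\le b\le1$. Take the supremum over all panels satisfying Assumptions 1 and 2 and (2) with $\kappa=2$, and over all local tests with $\lambda\le1$. If $N$ exceeds an absolute constant, then*
$$
c\min\{1,b\log N\}\le\sup d_{TV}(V,V^*)\le C\min\{1,b\log N\}.
$$
*The lower bound is attained by the familywise level of a jump test in a serially independent panel.*

Next consider the Gaussian factor model
$$
Y_{jt}=\sqrt\rho\,\xi_t+\sqrt{1-\rho}\,u_{jt},\qquad X_{jt}\sim U[-1,1],\qquad W_j=[-b,b].\tag{3}
$$
Here $\xi_t$ and $u_{jt}$ are standard normal, and all the $\xi_t,u_{jt},X_{jt}$ are independent.

**Theorem 3.3** (Phase transition). *In model (3), fix $\rho,\beta\in(0,1)$ and $\nu>0$. Let $b=T^{-\beta}$, $N=\lceil T^\nu\rceil$ and $T\to\infty$.*

*(i) If $\nu-\beta<(1-\rho)/\rho$, then $d_{TV}(V,V^*)\to0$ for every sequence of local tests with $\lambda=O(1)$.*

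*(ii) If $\nu-\beta>(1-\rho)/\rho$, there are local tests with $\lambda\le1$ for which $\mathbb P(V^*\ne0)\to1-e^{-1}$ and $\mathbb P(V\ne0)\to0$.*

The tests in (ii) look for one extreme outcome, and the calculation is familiar from the generalized random energy model of Derrida (1985). Part (i) says that no other test breaks down at a smaller exponent. For example, with $\rho=1/2$ and $b=T^{-1/5}$, the transition is at $N=T^{6/5}$.

### 3.4. Asymptotic Validity of the Permutation Procedures

Let $\pi_j(\cdot\mid x)$ be the conditional law of the outcome under $\mu_j$.

**Assumption 3** (Regularity on each side). Each $c_{0j}$ lies in $W_j$. There are probability laws $\pi_j^\pm$ such that $|\log\{d\pi_j(\cdot\mid x)/d\pi_j^\pm\}|\le Kb$ for $x\in W_j$, with sign $+$ if $x\ge c_{0j}$ and sign $-$ otherwise.

This holds in (1) if $f_j$ is Lipschitz, the windows have width $O(b)$, and $e_{jt}$ is independent of $X_{jt}$ with a Lipschitz log-density.

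**Theorem 3.4** (Level and coverage). *Let Assumptions 1–3 hold with $m=1$. For any choice of statistics in Algorithm 1,*
$$
\big|\mathbb P(c_{0j}\in\hat{\mathcal C}_j\text{ for all }j)-(1-\alpha)\big|\le C\{\mathcal R+(Tb^3L)^{1/2}\},
$$
*where $C$ depends only on $K$ and $\alpha$. If $\pi_j^+=\pi_j^-$ for all $j$, the same bound holds for $|\mathbb P(\min_j\hat p_j\le\alpha_N)-\alpha|$.*

The jumps may be fixed, shrinking or zero, in any mixture across series. Under (2) with $\kappa$ fixed and $b=T^{-1/2}$, the error vanishes when $\log N=o(\sqrt T)$. The range given by CKSW is $\log N\asymp T^r$ with $r<1/9$. Note that our null hypothesis is continuity of the conditional law, whereas theirs is continuity of the conditional mean.

### 3.5. Key Intuition on the Dependence Structure

At date $t$, replace the future of each series by an independent Poisson sample with the correct conditional mean. Let $U_{jt}$ be the resulting rejection probability. Each $U_{jt}$ is nearly a martingale. The additional drift of a product of these processes is controlled by products of two increments, which is why pairwise assumptions suffice.

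An event of probability $1/N$ carries $\log N$ units of information. A local test cannot see dates, so this information is spread over about $Tb$ observations. One observation therefore changes $U_{jt}$ by a relative amount of order $\{\log N/(Tb)\}^{1/2}$ on average. Two windows are visited together on about $Tb^2$ dates. The relative interaction of two tests is then
$$
Tb^2\cdot\frac{\log N}{Tb}=b\log N.
$$

## 4. Conclusion

Whitening by windowing across series does not depend on linearity or on a Gaussian limit. Under bounded dependence, it holds for all local procedures with the optimal error $b\log N$ when $N\ge T$ and $m$ is fixed. In Gaussian factor models, it holds for all tests up to an explicit polynomial dimension and fails beyond it. Within these ranges, simultaneous local inference can be calibrated as for independent data.

---

# Supplementary Materials

## A. Proofs of the Main Results

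### A.1. Proof of Theorem 3.1

#### A.1.1. Outline and notation

We compare both panels with independent Poisson processes. Lemmas A.1 and A.2 bound the effect of inserting points into a Poisson sample. Lemma A.3 transfers these bounds to two dependent series, and a Taylor expansion passes from two series to $N$. The lemmas are proved in Section B.

We drop the series index when it is clear. For a bounded measurable function $v$ of finite point configurations $\omega$ on $E$, and for $\phi\in L^1(\mu)$, let
$$
D_zv(\omega)=v(\omega+\delta_z)-v(\omega),\qquad D[\phi]v=\int\phi(z)D_zv\,\mu(dz).
$$
These operators are bounded and commute, and $D_\partial=0$. For $\phi\ge0$, we have $e^{D[\phi]}v(\omega)=\mathbb Ev(\omega+\eta)$, where $\eta$ is a Poisson process with intensity $\phi\mu$.

Put $P_r=e^{rD[1]}$ and $Q_rv=P_rv(0)$, where $0$ is the empty configuration. A *test* is a measurable function $F$ with values in $[0,1]$. Define
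$$
\theta=\frac1{Nm},\qquad \bar Q_nF=Q_nF+\theta,\qquad G_r^kF=\int|D_{z_1}\cdots D_{z_k}P_rF|\,d\mu^{k}\quad(k=1,2),
$$
and $G_r^0F=P_rF$. Note that $L>1$ and $\theta\ge e^{-L}$.

We use three standard facts. Let $\eta$ be Poisson with intensity $r\mu$, and let $I_k(\phi)$ be the $k$-fold compensated integral of a bounded symmetric function $\phi$.

- **(F1)** For bounded $v$, $\mathbb E[v(\eta)I_k(\phi)]=r^k\int\phi\,\mathbb E[D_{z_1}\cdots D_{z_k}v(\eta)]\,d\mu^k$. This follows from the Mecke equation (Last and Penrose, 2017, Chapter 4).
- **(F2)** For integer $q$, $\mathbb EI_k(\phi)^q$ is a sum of integrals of products of $q$ copies of $\phi$, indexed by partitions that do not depend on $\phi$. For $k=1$, it is $\sum\prod_B\int\phi^{|B|}r\,d\mu$, summed over partitions of $[q]$ into blocks $B$ of size at least two (Last and Penrose, 2017, Chapter 12).
- **(F3)** For independent centred Hilbert-valued $\zeta_t$ and $q\ge2$, Rosenthal's inequality gives $\mathbb E\|\sum\zeta_t\|^q\le C_q\{(\sum\mathbb E\|\zeta_t\|^2)^{q/2}+\sum\mathbb E\|\zeta_t\|^q\}$ (Pinelis, 1994).

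#### A.1.2. Three lemmas

**Lemma A.1** (Insertion). *Let $\kappa b\le1$ and let $F$ be a test.*

*(i) If $|\phi|\le2\kappa$, then $\sum_{l\ge0}|D[\phi]^lv|/l!\le e^4P_{2\kappa}|v|$ for every bounded $v$.*

*(ii) For $r\ge0$ and $k=0,1,2$, $G_r^kF\le Cb^kP_{r+1/b}F$.*

*(iii) If $nb\ge L$ and $0\le ab\le3$, then $\bar Q_{n+a}F\le C\bar Q_nF$.*

**Lemma A.2** (Entropy bounds). *Let $F$ be a test and $nb\ge L$. There are numbers $d(r)\ge0$ such that, for $r\in[L/b,n]$ and $k=0,1,2$,*
$$
G_r^kF\le C(b/r)^{k/2},\qquad Q_{n-r}G_r^kF\le C(b/r)^{k/2}\{1+d(r)\}^{k/2}\,\bar Q_nF.
$$
*Moreover, $\sum_rd(r)/r\le2L$ over any subset of $[L/b,n]$ whose points are at least one apart.*

Let $c_0\le1/2$ be a small absolute constant. We may assume $\mathcal R\le c_0$, since the theorem is otherwise trivial. Fix $\kappa\ge1$ with
$$
\kappa^2bL+\epsilon(\kappa)/\theta^2\le2\mathcal R.\tag{A.1}
$$
Then $\kappa b\le1$. For a horizon $\tau\le T$, let $\tilde H_t$ be $H_t^\tau$ clipped to $[-\kappa,\kappa]$. For $s\ge0$ and a test $F$, define
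$$
U_t=\big(e^{D[\tilde H_t]}P_{\tau-t+s}F\big)(\Pi_t),\quad 0\le t\le\tau,\qquad \Delta_t=U_t-U_{t-1}.\tag{A.2}
$$
Since $\tilde H_t\ge-(\tau-t)$, $U_t$ is the mean of $F$ after adding to $\Pi_t$ a Poisson process with intensity $(\tau-t+s+\tilde H_t)\mu$. In particular, $U_t\in[0,1]$ and $U_\tau=P_sF(\Pi_\tau)$.

**Lemma A.3** (Two series). *Let $F,F'$ be tests for two different series, with processes $U,U'$ given by (A.2) for $\tau=T$ and $s=0$. If $c_0$ is small enough, then*
$$
\mathbb E|U_0-Q_TF|+\sum_{t=1}^T\mathbb E|\mathbb E_{t-1}\Delta_t|\le C\mathcal R\,\bar Q_TF,\qquad
\sum_{t=1}^T\mathbb E|\Delta_t\Delta'_t|\le C\mathcal R\,\bar Q_TF\;\bar Q_TF'.
$$

#### A.1.3. Main steps

For $l\in[m]$, let $F_{jl}(\omega)$ be the probability that series $j$ reports $l$ when its local sample is $\omega$. Let $V^\circ$ be the reports from independent Poisson processes with intensities $T\mu_j$. Put $p_{jl}=Q_TF_{jl}$ and $\lambda^\circ=\sum_{j,l}p_{jl}$. Then $\sum_{j,l}\bar Q_TF_{jl}=1+\lambda^\circ$.

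Fix $B\subset\{0,\dots,m\}^N$. On the convex set $\{x_{jl}\ge0,\ \sum_{l\ge1}x_{jl}\le1\}$, define
$$
\Phi(x)=\sum_{v\in B}\prod_{j=1}^Nx_{jv_j},\qquad x_{j0}=1-\sum_{l\ge1}x_{jl}.
$$
Each first derivative of $\Phi$ is a difference of two probabilities, so it is bounded by $1$. Second derivatives vanish within a series and are bounded by $2$ across series.

Let $\mathbf U_t=(U_{jl,t})$ collect the processes (A.2) for the tests $F_{jl}$, with $\tau=T$ and $s=0$. The added Poisson process does not depend on $l$, so $\mathbf U_t$ lies in the domain of $\Phi$. Also, $\mathbb E\Phi(\mathbf U_T)=\mathbb P(V\in B)$ and $\Phi(p)=\mathbb P(V^\circ\in B)$. A Taylor expansion at each $\mathbf U_{t-1}$ bounds the difference of these probabilities by
$$
\sum_{j,l}\Big\{\mathbb E|U_{jl,0}-p_{jl}|+\sum_t\mathbb E|\mathbb E_{t-1}\Delta_{jl,t}|\Big\}+\sum_{i\ne j}\sum_{l,l'}\sum_t\mathbb E|\Delta_{il,t}\Delta_{jl',t}|.
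$$
Lemma A.3 therefore gives
$$
d_{TV}(V,V^\circ)\le C(1+\lambda^\circ)^2\mathcal R.\tag{A.3}
$$

The independent panel satisfies (2) with $\kappa=1$, so its rate is $bL\le\mathcal R$. Applying (A.3) and the first bound of Lemma A.3 to that panel yields
$$
d_{TV}(V^*,V^\circ)\le C(1+\lambda^\circ)^2bL,\qquad|\lambda-\lambda^\circ|\le C(1+\lambda^\circ)bL.\tag{A.4}
$$
For small $c_0$, the second inequality implies $1+\lambda^\circ\le2(1+\lambda)$. The triangle inequality completes the proof. ∎

**Proof of Corollary 1.** Take $V_j=\mathbf 1_{\{S_j>u\}}$ and $\lambda_0=\log(e/\mathcal R)$. If $\lambda\le\lambda_0$, apply Theorem 3.1. Otherwise, choose $J\subset[N]$ with $\sum_{j\in J}\mathbb P(S_j^*>u)\in[\lambda_0-1,\lambda_0]$, and set $V_j=0$ outside $J$. By Theorem 3.1 and monotonicity, both probabilities in the corollary are then at most $e^{1-\lambda_0}+C\lambda_0^2\mathcal R$. ∎

### A.2. Proof of Theorem 3.2

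The upper bound follows from Theorem 3.1, as $L\le2\log N$.

For the lower bound, let $\xi_t,\xi'_t$ be uniform signs and $R_{jt}\sim U[0,1]$, all independent. Put $X_{jt}=\xi_tR_{jt}$, $Y_{jt}=\xi'_t$ and $W_j=[-b,b]$. Then $h_{jt}=1$, $H^\tau_{jt}=0$ and $h_{ijt}\le4$.

Set $x=\min\{1,b\log N\}/3$ and $\gamma^2=x/(Tb^2)\le1/3$. The likelihood ratio for a jump of size $2\gamma$ is
$$
\ell_j=\prod_{t:\,X_{jt}\in W_j}\{1+\gamma Y_{jt}\operatorname{sign}(X_{jt})\}.
$$
Reject series $j$ with probability $\min(1,\ell_j/N)$. We have $\mathbb E\ell_j=1$ and $\mathbb E\ell_j^3=(1+3b\gamma^2)^T\le N$, so $\mathbb E(\ell_j/N-1)_+\le N^{-2}$. The rejection probability thus lies in $[N^{-1}-N^{-2},N^{-1}]$. Hence $\lambda\le1$ and
$$
\mathbb P(V^*=0)\le e^{-1+1/N}\le e^{-1}+1/N.
$$

Given the signs, the series are independent and $\ell_j$ has mean $\Lambda=\prod_t(1+\gamma b\,\xi_t\xi'_t)$. Since $(1-w/N)_+^N\ge e^{-w}-1/N$ for $w\ge0$,
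$$
\mathbb P(V=0)\ge\mathbb Ee^{-\Lambda}-1/N.
$$

Now $\mathbb E\Lambda=1$ and $\mathbb E(\Lambda-1)^2=(1+\gamma^2b^2)^T-1\ge x$. Bonami's inequality $\|g\|_4^2\le\sum_S3^{|S|}\hat g(S)^2$ for functions of independent signs (O'Donnell, 2014, Chapter 9) gives $\|\Lambda-1\|_4^2\le e^{3x}-1\le Cx$. By the Paley–Zygmund inequality, $\mathbb P\{(\Lambda-1)^2\ge x/2\}\ge c$. Therefore
$$
\mathbb Ee^{-\Lambda}-e^{-1}=\mathbb E\{e^{-\Lambda}-e^{-1}+e^{-1}(\Lambda-1)\}\ge c\,\mathbb E\min\{(\Lambda-1)^2,1\}\ge cx.
$$
So $\mathbb P(V=0)-\mathbb P(V^*=0)\ge cx-2/N$. Finally, $b\log N\ge(\log N)^2/N$, so the term $2/N$ is negligible for large $N$. ∎

### A.3. Proof of Theorem 3.3

Constants here may depend on $\rho,\beta,\nu$. Put $a_T=\sqrt{2\log T}$, so that $T\,\mathbb P(|\xi_1|>a_T)$ is at most one and tends to zero. Given $Y_{jt}=y$, the factor $\xi_t$ has law $N(\sqrt\rho\,y,1-\rho)$.

**Part (ii).** Define $y_*$ by $NTb\,\mathbb P(Y_{11}>y_*)=1$, and reject a series if its window contains an outcome above $y_*$. Then $\lambda\le1$ and $\mathbb P(V^*=0)=\{1-1/(NT)\}^{NT}\to e^{-1}$.

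Since $y_*^2\sim2(\nu+1-\beta)\log T$ and $\nu+1-\beta>1/\rho$, we have $\sqrt\rho\,y_*-a_T\to\infty$. A union bound gives
$$
\mathbb P(V\ne0)\le T\,\mathbb P(\xi_1>a_T)+\mathbb P(\xi_1\le a_T\mid Y_{11}>y_*)\to0.
$$

**Part (i).** *Step 1: truncation.* Choose $\delta\in(0,1)$ with $(1-\delta)^2/\rho>\nu+1-\beta$, and put $y_0=(1-\delta)a_T/\sqrt\rho$. Then $NTb\,\mathbb P(|Y_{11}|>y_0)\to0$. We may therefore delete all observations with $|Y|>y_0$ from both panels and restrict $\mu$ accordingly. This keeps $\lambda$ bounded. By (A.4), $\lambda^\circ=O(1)$ and $d_{TV}(V^*,V^\circ)\to0$.

In the dependent panel, we may also delete all dates with $|\xi_t|>a_T$. Given $\xi=(\xi_t)$, the $Z_{jt}$ are then independent, with $\mu$-densities
$$
h_t(y)=\frac{\mathbf 1_{\{|\xi_t|\le a_T\}}}{\sqrt{1-\rho}}\exp\Big\{\frac{\xi_t^2}2-\frac{(\xi_t-\sqrt\rho\,y)^2}{2(1-\rho)}\Big\}.
$$
Either $|\xi_t|\le(1-\delta/2)a_T$ or $|\xi_t-\sqrt\rho\,y|\ge\delta a_T/2$. Together with a Gaussian integral, this gives
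$$
h_t\le\bar h:=CT^{1-\delta^2/4},\qquad\mathbb E\int h_t^2\,d\mu\le b/(1-\rho).\tag{A.5}
$$
The function $w(y)=1-\mathbb Eh_t(y)=\mathbb P(|\xi_t|>a_T\mid Y_{jt}=y)$ satisfies
$$
0\le w\le T^{-\delta^2},\qquad T\int w\,d\mu\le b.\tag{A.6}
$$

*Step 2: interpolation.* For a test $F$ and $s\in[0,1]$, let
$$
\Psi(s)=\Big\{\prod_{t=1}^T(1+sD[h_t])\,P_{(1-s)T}F\Big\}(0)=\mathbb E\{F(\Xi_s+\eta_s)\mid\xi\}.
$$
Here $\Xi_s$ retains each point of a local sample with probability $s$, and $\eta_s$ is an independent Poisson process with intensity $(1-s)T\mu$. Thus $\Psi(0)=Q_TF$, $\Psi(1)=\mathbb E\{F(\Pi_j)\mid\xi\}$ and $|\Psi'|\le2T$.

Let $\chi_t$ be the indicator that date $t$ contributes no point to $\Xi_s$, divided by its conditional probability $1-s\int h_td\mu$. For large $T$, $\chi_t\le2$. Put $\phi_s=T^{-1}\sum_t\chi_th_t-1$. Weighting by $\chi_t$ removes the $t$th factor from the product. Differentiating and applying (F1) to $\eta_s$ therefore gives
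$$
\Psi'(s)=T\,\mathbb E\{D[\phi_s]P_{(1-s)T}F(\Xi_s)\mid\xi\}=\frac{\mathbb E\{F(\Xi_s+\eta_s)I_1(\phi_s)\mid\xi\}}{1-s}.
$$
Fix an even $q$ with $(\nu+1)/q<\min(\beta/2,\delta^2/8)$, and let $s_1=1-(NT)^{-2}$. By Hölder's inequality and $F\le1$,
$$
|\Psi(s_1)^{1/q}-\Psi(0)^{1/q}|\le\zeta:=\int_0^{s_1}\frac{\mathbb E\{I_1(\phi_s)^q\mid\xi\}^{1/q}}{1-s}\,ds.\tag{A.7}
$$
The variable $\zeta$ does not depend on $F$.

*Step 3: the size of $\zeta$.* By (F2) and interpolation of norms,
$$
\mathbb EI_1(\phi_s)^q\le C\,\mathbb E\big\{\|\phi_s\|^q_{L^2(T\mu)}+\|\phi_s\|^q_{L^q(T\mu)}\big\}.
$$
The function $\phi_s+w$ is the centred sum of the i.i.d. functions $\chi_th_t/T$. By (A.5), each of these has squared $L^2(T\mu)$ norm at most $4\bar hb/T\le Cb$, and their expected squared norms sum to at most $Cb$. So (F3) and (A.6) give
$$
\mathbb E\|\phi_s\|^q_{L^2(T\mu)}\le Cb^{q/2}.
$$
Applying (F3) at each $y$, with $\mathbb Eh_t^k\le\bar h^{k-1}$, and using (A.6) again gives $\mathbb E|\phi_s(y)|^q\le CT^{-q\delta^2/8}$. Hence
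$$
\mathbb E\zeta\le C\,(T^{-\beta/2}+T^{1/q-\delta^2/8})\log T.
$$
By the choice of $q$, $N^{1/q}\zeta\to0$ in probability.

*Step 4: conclusion.* Let $F_j$ be the test for series $j$ and $p_j=Q_TF_j$. By (A.7) and Hölder's inequality,
$$
\sum_j|\mathbb E\{F_j(\Pi_j)\mid\xi\}-p_j|\le C\sum_j(p_j^{1-1/q}\zeta+\zeta^q)+\frac2{NT}\le C\{(\lambda^\circ)^{1-1/q}N^{1/q}\zeta+N\zeta^q\}+\frac2{NT}.
$$
This tends to zero in probability. The decisions are independent given $\xi$, so $d_{TV}(V,V^\circ)\to0$. ∎

### A.4. Proof of Theorem 3.4

Let $\mu_j^0$ be $\mu_j$ with $\pi_j(\cdot\mid x)$ replaced by $\pi_j^\pm$. In a Poisson sample with intensity $T\mu_j^0$, the outcomes are exchangeable on each side of $c_{0j}$, given the covariates. So $\hat p_j(c_{0j})$ is exactly uniform. Let $p_j$ be the probability of $\{\hat p_j(c_{0j})\le\alpha_N\}$ under intensity $T\mu_j$.

Put $q=\{L/(Tb^3)\}^{1/2}$, so that $L/q=(Tb^3L)^{1/2}$ and $qb\le1$. We may assume $q\ge2L$. The function $\phi=d\mu_j/d\mu_j^0-1$ satisfies $|\phi|\le Cb$. The likelihood ratio of the two Poisson laws therefore has $q$th moment
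$$
\exp\Big[T\int\{(1+\phi)^q-1-q\phi\}\,d\mu_j^0\Big]\le\exp(Cq^2Tb^3)=e^{CL}.
$$
Hölder's inequality gives $p_j\le\alpha_N^{1-1/q}e^{CL/q}$. Exchanging the two laws gives $\alpha_N\le p_j^{1-1/q}e^{CL/q}$.

Since $\alpha\le N\alpha_N\le-\log(1-\alpha)$, these bounds imply $|\log(p_j/\alpha_N)|\le CL/q$, and hence $\sum_j|p_j-\alpha_N|\le CL/q$. The coverage statement now follows from (A.3) and $(1-\alpha_N)^N=1-\alpha$. If $\pi_j^+=\pi_j^-$, the same argument applies to $\hat p_j$. ∎

### A.5. Proof of Proposition 1

Constants here depend on $K$. The measure $\mu_j$ has density $\bar g_j(x,y)=\mathbb E\{g_{jt}(x)\psi(y-M_{jt}(x))\}$. Condition (ii) implies $\psi(y-w)\ge K^{-1}(1+|w|)^{-K}\psi(y)$. Jensen's inequality, under the probability measure weighted by $g_{jt}(x)/\mathbb Eg_{jt}(x)$, then gives $\bar g_j(x,y)\ge c\,\Gamma^{-K}\psi(y)$. So the predictive densities exist, and
$$
h_{jt}=\frac{g_{jt}(x)\psi(y-M_{jt}(x))}{\bar g_j(x,y)}\le C\Gamma^K(1+|M_{jt}|)^K,\qquad h_{ijt}\le C\Gamma^{2K}(1+|M_{it}|)^K(1+|M_{jt}|)^K.
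$$
Using $|\psi'|\le K\psi$, we also have
$$
|h_{jt}-h_{jt}^{(k)}|\le C\Gamma^K(1+|M_{jt}|+|M^{(k)}_{jt}|)^K\big(|g_{jt}-g^{(k)}_{jt}|+|M_{jt}-M^{(k)}_{jt}|\big).
$$
Since $\mathbb Eh_{js}(z)=1$, decomposition into martingale differences gives, for $s>t$,
$$
\|\mathbb E_th_{js}(z)-1\|_{2L}\le\sum_{k\ge s-1-t}\|h_{js}(z)-h^{(k)}_{js}(z)\|_{2L}.
$$
Sum over $s$ and apply the Cauchy–Schwarz inequality. It follows that $h_{jt}(z)$, $h_{ijt}(z,z')$ and $H^\tau_{jt}(z)$ all have $\|\cdot\|_{2L}$ norm at most $B=C\Gamma^C\ge1$.

Take $\kappa=eB$. A variable $\xi$ with $\|\xi\|_{2L}\le B$ satisfies $\mathbb E(|\xi|-\kappa)_+\le\kappa e^{-2L}$. Hence $\epsilon(\kappa)\le3Tb\kappa e^{-2L}$, and $\mathcal R\le4\kappa^2bL$. ∎

## B. Proofs of the Technical Lemmas

### B.1. Proof of Lemma A.1

The operator $A=D[1]+2b$ preserves nonnegativity, and $\int|D_zv|\,\mu(dz)\le A|v|$.

For (i), the sum is at most $e^{2\kappa A}|v|=e^{4\kappa b}P_{2\kappa}|v|$.

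For (ii), $G_r^kF\le A^kP_rF\le k!\,b^ke^{A/b}P_rF=k!\,e^2b^kP_{r+1/b}F$.

For (iii), let $|\omega|$ denote the number of points. The density of the Poisson law $Q_{n+a}$ with respect to $Q_n$ is at most $(1+a/n)^{|\omega|}$. This is at most $e^{24}$ when $|\omega|\le8nb$. Since $(n+a)b\le4nb$, Chernoff's bound shows that the complementary event has $Q_{n+a}$-probability at most $\exp\{4(e-1)nb-8nb\}\le e^{-L}\le\theta$. ∎

### B.2. Proof of Lemma A.2

Write $\varphi(x)=x\log x$ and $\operatorname{Ent}v=\mathbb E\varphi(v)-\varphi(\mathbb Ev)$.

*Step 1: an entropy inequality.* Let $q_0=\lceil2L\rceil$. Suppose that $0\le v\le1$, $\zeta\ge0$, and $\|\zeta\|_q\le q$ for all integers $1\le q\le q_0$. We claim that
$$
\mathbb E(v\zeta)\le C(\operatorname{Ent}v+\mathbb Ev+\theta).\tag{B.1}
$$
The variable $\zeta'=\min(\zeta,eq_0)$ satisfies $\|\zeta'\|_q\le eq$ for all integers $q\ge1$. Hence $\mathbb E\exp\{\zeta'/(2e^2)\}\le2$. The variational inequality $\mathbb E(v\xi)\le\operatorname{Ent}v+\mathbb Ev\,\log\mathbb Ee^\xi$ then bounds $\mathbb E(v\zeta')$ as required. The remainder satisfies
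$$
\mathbb E(\zeta-\zeta')\le\mathbb E\zeta^{q_0}/(eq_0)^{q_0-1}\le q_0e^{1-q_0}\le Ce^{-L}.
$$
This proves (B.1).

*Step 2: moments of Poisson integrals.* Let $\eta$ be Poisson with intensity $r\mu/2$, and let $|\phi|\le1$. By (F2), the even moments of $I_k(\phi)$ are at most those of $I_k(1)$. Here
$$
I_1(1)=|\eta|-\mathbb E|\eta|,\qquad I_2(1)=I_1(1)^2-|\eta|.
$$
Bernstein's inequality gives $\|I_1(1)\|_q\le C(\sqrt{qrb}+q)$. Since $q_0\le3rb$, both $I_1(\phi)^2/(Crb)$ and $|I_2(\phi)|/(Crb)$ satisfy the hypothesis on $\zeta$ in Step 1.

*Step 3: pointwise bounds.* Fix $\omega$ and let $v=P_{r/2}F(\omega+\eta)$, so that $\mathbb Ev=P_rF(\omega)$. Take $\phi$ to be the sign of $D_{z_1}\cdots D_{z_k}P_rF(\omega)$. By (F1), $G_r^kF(\omega)=(2/r)^k\,\mathbb E\{vI_k(\phi)\}$. Apply (B.1), preceded by the Cauchy–Schwarz inequality when $k=1$. This gives, for $k=0,1,2$,
$$
G_r^kF(\omega)\le C(b/r)^{k/2}(\mathbb Ev)^{1-k/2}(\operatorname{Ent}v+\mathbb Ev+\theta)^{k/2}.\tag{B.2}
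$$
The first claim of the lemma follows because $\operatorname{Ent}v\le1/e$.

*Step 4: summation over scales.* Put $\mathcal E(r)=Q_{n-r}\{\varphi(P_rF)\}$ for $0\le r\le n$. By Jensen's inequality, $\mathcal E$ is nonincreasing. The $Q_{n-r}$-average of $\operatorname{Ent}v$ over $\omega$ equals $\mathcal E(r/2)-\mathcal E(r)$, and that of $\mathbb Ev$ equals $p=Q_nF$. Averaging (B.2), with the Cauchy–Schwarz inequality for $k=1$, proves the second claim with
$$
d(r)=\{\mathcal E(r/2)-\mathcal E(r)\}/\bar Q_nF.
$$

Finally, group the values of $r$ into blocks $(2^l,2^{l+1}]$, $l\ge0$. In each block, $\sum1/r\le1$ and
$$
\mathcal E(r/2)-\mathcal E(r)\le\mathcal E(2^{l-1})-\mathcal E(\min\{2^{l+1},n\}).
$$
These differences sum to at most
$$
2\{\mathcal E(0)-\mathcal E(n)\}\le2p\log(1/p)\le2(pL+e^{-L})\le2L\,\bar Q_nF.\qquad∎
$$

### B.3. Proof of Lemma A.3

We work with general $\tau\le T$ and $s\ge0$ in (A.2), subject to $nb\ge L$, where $n=\tau+s$. Primes refer to the second series. Put $\bar p=\bar Q_nF$ and $\bar p'=\bar Q_nF'$.

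*Step 1: one period.* Fix $t\in[\tau]$, and let $r=n-t$ and $u=P_rF$. In this step, all functions are evaluated at $\Pi_{t-1}$. By (A.2),
$$
\Delta_t=\big\{(1+D_{Z_t})e^{D[\tilde H_t]}-e^{D[1+\tilde H_{t-1}]}\big\}u.
$$
Define the $\mathcal F_{t-1}$-measurable quantities
$$
g_{kt}=P_{2\kappa}G_r^kF,\qquad w_1(z)=P_{2\kappa}|D_zu|,\qquad w_2(z)=P_{2\kappa}\int|D_zD_{z'}u|\,\mu(dz').
$$
They satisfy $\int w_k\,d\mu=g_{kt}$, $w_1\le1$, $\kappa w_2\le2$ and $\kappa g_{1t}\le1$.

Apply Lemma A.1(i) to the functions $u$, $D[\phi]u$, $D[\phi]^2u$, $D_zu$ and $D[\phi]D_zu$. Uniformly over $|\phi|\le2\kappa$, we obtain
$$
|e^{D[\phi]}u|\le Cg_{0t},\qquad|(e^{D[\phi]}-1)u|\le C\kappa g_{1t},\qquad|(e^{D[\phi]}-1-D[\phi])u|\le C\kappa^2g_{2t},
$$
$$
|D_ze^{D[\phi]}u|\le Cw_1(z),\qquad|D_z(e^{D[\phi]}-1)u|\le C\kappa w_2(z).
$$
Because the bounds are uniform, they apply to the random functions $\tilde H_t$ and $1+\tilde H_{t-1}$. Hence $U_{t-1}\le Cg_{0t}$ and
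$$
|\Delta_t|\le C\{w_1(Z_t)+\kappa g_{1t}\},
$$
$$
\big|\Delta_t-D_{Z_t}u-D[\tilde H_t-1-\tilde H_{t-1}]u\big|\le C\{\kappa w_2(Z_t)+\kappa^2g_{2t}\}.
$$

The definition of $H^\tau$ gives $H^\tau_{t-1}=h_t-1+\mathbb E_{t-1}H_t^\tau$. The linear part of $\Delta_t$ therefore has conditional mean
$$
D\big[\mathbb E_{t-1}(\tilde H_t-H_t^\tau)-(\tilde H_{t-1}-H^\tau_{t-1})\big]u,
$$
which involves only the excess of $|H^\tau|$ over $\kappa$. For the other terms, split $h_t$ at level $\kappa$ and the pair density at level $\kappa^2$. Since $|D_zu|$, $w_1$, $\kappa w_2$ and $\kappa g_{1t}$ are bounded by absolute constants, we get
$$
|\mathbb E_{t-1}\Delta_t|\le C\kappa^2g_{2t}+\varrho_t,\qquad\mathbb E_{t-1}|\Delta_t\Delta'_t|\le C\kappa^2g_{1t}g'_{1t}+\varrho_t.\tag{B.3}
$$
Here $\varrho_t\ge0$ and $\sum_t\mathbb E\varrho_t\le C\epsilon(\kappa)\le C\mathcal R\,\bar p\bar p'$, by (A.1).

The same operator bound at $t=0$, followed by Lemma A.1(ii) and (iii), gives
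$$
|U_0-Q_nF|\le C\kappa b\,Q_{n+2\kappa+1/b}F\le C\mathcal R\,\bar p.\tag{B.4}
$$

*Step 2: comparison with the Poisson law.* Let $\Theta$ be the smallest number, at least one, such that
$$
\mathbb E\{P_aJ(\Pi_{it})\,P_aJ'(\Pi_{jt})\}\le\Theta\;\bar Q_{t+a}J\;\bar Q_{t+a}J'\tag{B.5}
$$
for all $i\ne j$, all tests $J,J'$, and all $0\le t\le T$ and $a\ge0$ with $(t+a)b\ge L$. Clearly $\Theta\le\theta^{-2}<\infty$. We claim that, for $k=0,1,2$,
$$
\sum_{t=1}^\tau\mathbb E(g_{kt}\,g'_{2-k,t})\le C\,\Theta\,bL\,\bar p\bar p'.\tag{B.6}
$$

First consider the dates with $(t-1)b<L$ or $rb<L$. There are at most $4L/b$ of them. By Lemma A.1(ii), $g_{kt}\le Cb^kP_{r+2\kappa+1/b}F(\Pi_{t-1})$. Apply (B.5) at date $t-1$ with $a=r+2\kappa+1/b$. The total Poisson time is $n+2\kappa-1+1/b$, so Lemma A.1(iii) bounds each term by $C\Theta b^2\bar p\bar p'$. These dates contribute at most $C\Theta bL\,\bar p\bar p'$.

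For the other dates, use Lemma A.2 with $n_1=n+2\kappa-1$ in place of $n$. Its first bound shows that
$$
J=\frac{G_r^kF}{C(b/r)^{k/2}},\qquad J'=\frac{G_r^{2-k}F'}{C(b/r)^{1-k/2}}
$$
are tests. Apply (B.5) to them at date $t-1$ with $a=2\kappa$, noting that $t-1+2\kappa=n_1-r$. The second bound of Lemma A.2 and Lemma A.1(iii) give
$$
\mathbb E(g_{kt}\,g'_{2-k,t})\le C\,\Theta\,\frac br\,\{1+d(r)+d'(r)\}\,\bar p\bar p'.
$$
There are at most $T$ values of $r$, all at least one and at least one apart. So $\sum1/r\le1+\log T\le2L$. The last assertion of Lemma A.2 now completes the proof of (B.6).

*Step 3: bounding $\Theta$.* Combining $U_{t-1}\le Cg_{0t}$, (B.3) and (B.6) yields
$$
\sum_{t=1}^\tau\mathbb E\big\{U'_{t-1}|\mathbb E_{t-1}\Delta_t|+U_{t-1}|\mathbb E_{t-1}\Delta'_t|+|\Delta_t\Delta'_t|\big\}\le C\,\Theta\,\mathcal R\,\bar p\bar p'.\tag{B.7}
$$
The left side bounds $|\mathbb E(U_\tau U'_\tau)-\mathbb E(U_0U'_0)|$. Together with (B.4), this gives
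$$
\mathbb E\{P_sF(\Pi_\tau)\,P_sF'(\Pi'_\tau)\}\le(1+C\Theta\mathcal R)\,\bar p\bar p'.
$$
The series, the tests and the pair $(\tau,s)$ range over exactly the class in (B.5). Thus $\Theta\le1+C\Theta\mathcal R$. Since $\Theta$ is finite, $\Theta\le2$ once $c_0\le1/(2C)$.

Now take $\tau=T$ and $s=0$, which Assumption 1 permits. The second bound of the lemma is contained in (B.7). The first follows from (B.4) and from (B.7) with $F'\equiv1$, for which $U'\equiv1$ and $\bar p'\le2$. ∎
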